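\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\VBF}{V_{\mathrm{BF}}}
\newcommand{\re}{\operatorname{Re}}

\title{A Short Second Order Analysis of the I.I.D.\ Block Fading Channel with Perfect CSI and a Peak Codeword Power Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the complex Gaussian channel with i.i.d.\ block fading of finite second moment and fixed coherence length. The receiver knows the fading gains, the transmitter learns them causally, and each codeword must meet an energy budget for every fading realization. For error probabilities below $1/2$, Deekshith, Shenoy and Sharma stated second order lower and upper bounds on the maximal coding rate of this channel. We give a short, self-contained derivation of the exact second order term. It implies their lower bound in full. It also shows that their upper bound is false unless the magnitude of the fading gain is constant. Their theorem therefore cannot be proved as stated, and we replace its upper half by the best possible second order bound. The proof uses Markov's and Chebyshev's inequalities, the i.i.d.\ central limit theorem and L\'evy's continuity theorem.
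\end{abstract}

\begin{IEEEkeywords}
Block fading, channel dispersion, causal channel state information, power control, water filling.
\end{IEEEkeywords}

\section{Introduction}

A transmitter that observes the gain of a fading channel can move its energy to the slots where the gain is high. With channel state information (CSI) at the transmitter (CSIT) and at the receiver (CSIR), water filling in time achieves capacity \cite{GV}. When the codeword length $n$ is limited, the next quantity of interest is the term of order $1/\sqrt n$ in the maximal rate. This term is governed by the channel dispersion \cite{Hayashi}, \cite{PPV}.

Deekshith, Shenoy and Sharma \cite{DSS} study this term for the block fading channel. Their main result, \cite[Theorem 1]{DSS}, consists of a lower and an upper bound under a peak codeword power constraint. The argument for the lower bound combines spherical codebooks, the $\beta\beta$ bound, the Berry--Esseen theorem and Hoeffding's inequality. The argument for the upper bound combines the meta-converse, strong approximation of partial sums and McDiarmid's inequality. The two bounds do not meet. We show that the exact answer can be had with fewer tools, and that in general it lies \emph{above} both bounds.

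Several related problems have been treated before. Polyanskiy and Verd\'u \cite{PV} analyse the dispersion of coherent fading without CSIT. Yang \emph{et al.} \cite{YCDP} treat quasi-static fading with CSIT under a long-term power constraint. Tomamichel and Tan \cite{TT} find second order rates for finite-alphabet channels with the state known at both ends and no cost constraint. Li and Li \cite{LL} give a second order achievability bound for finite alphabets with a cost constraint and non-causal state information at the encoder. The work closest to ours is by Deekshith and Sharma \cite{DS}, on a real channel with finitely many fading states. For one channel use per block, the upper bound stated in \cite[Theorem 3]{DS} already contains the real counterpart of our dispersion formula. The lower bound there does not match it, and we know of no earlier proof that the formula is achievable with causal CSIT.

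Our contributions are the following. All of them assume i.i.d.\ blocks of fixed length, gains with a finite nonzero second moment, and perfect CSI.
\begin{itemize}
\item We determine the dispersion under the peak codeword power constraint, and show that it is the same for causal and non-causal CSIT (Theorem~\ref{Th:Main}).
\item For error probabilities below $1/2$, we deduce the lower bound of \cite[Theorem 1]{DSS} for all its parameter values. We prove that the upper bound of that theorem holds if and only if the gain has constant magnitude (Corollary~\ref{Cor:PP}).
\item For the same error probabilities and gains of non-constant magnitude, we strictly improve the lower bound of \cite[Theorem 2]{DSS}, which concerns an average power constraint (Corollary~\ref{Cor:AP}).
\end{itemize}
We do not address the energy harvesting and moderate deviation results of \cite{DSS}.

The proof adapts known ideas. As in \cite{CS} and \cite{DSS}, one codebook feeds a power controller. Our controller makes a single correction near the end of the codeword. Re-planning once in this way, to remove a loss of order $\sqrt n$, is known in revenue management \cite{RW}. The decoder is Shannon's threshold decoder \cite{Shannon}, with a change of measure to an i.i.d.\ ensemble in the spirit of \cite{Hayashi}, \cite{ML}. The converse starts from the usual information spectrum inequality \cite{VH}, \cite{PPV}. For parallel Gaussian channels, Fong and Tan \cite{FT} rule out poor power allocations by a mixture over power types, and handle the remaining ones by a transform method. We follow that outline, but one scalar statistic of the output takes the place of the types. This lets us treat general fading laws without quantization.

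Section~\ref{Sec:Model} fixes the model. Sections~\ref{Sec:PP} and~\ref{Sec:AP} state the results, Section~\ref{Sec:Num} works out an example, and Section~\ref{Sec:Concl} concludes. The appendices contain the proofs.

\section{Model and Notation}
\label{Sec:Model}

\subsection{Channel Model}

We use the model of \cite{DSS}, with the noise variance absorbed into the gain. A codeword occupies $B$ blocks of $n_c$ slots, so that $n=Bn_c$. The integer $n_c$ is fixed and $B\to\infty$. The output in slot $t\in\{1,\dots,n\}$ is
\[
Y_t=H_tX_t+Z_t ,
\]
where the $Z_t$ are i.i.d.\ $\mathcal{CN}(0,1)$. The gain $H_t\in\mathbb{C}$ is constant within a block, i.i.d.\ across blocks and independent of the noise. We assume $0<\E[|H_1|^2]<\infty$.

Fix $\bar P>0$. The water filling power in slot $t$ is $P_t=(\lambda-|H_t|^{-2})^+$, where $\lambda$ solves $\E[P_1]=\bar P$. Put $G_t^2=|H_t|^2P_t$ and
\[
C_t=\log(1+G_t^2),\qquad L_t=\frac{G_t^2}{1+G_t^2},\qquad
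V_t=\frac{G_t^2(2+G_t^2)}{(1+G_t^2)^2}=L_t^2+2L_t(1-L_t).
\]
The capacity is $\mathbf{C}=\E[C_1]>0$, and we write $\bar V=\E[V_1]\in(0,1]$. Since $G_1^2\le\lambda|H_1|^2$, the variable $C_1$ has finite variance.

\subsection{Transmitter Model}

The message $S$ is uniform on $\{1,\dots,M\}$ and independent of the gains and the noise. The input $X_t$ is a function of $(S,H_1,\dots,H_t)$. With \emph{non-causal} CSIT it may depend on $S$ and all the gains. The decoder forms $\hat S$ from $(\mathbf{Y},\mathbf{H})$, and we require $\Prob[\hat S\ne S]\le\epsilon$.

\subsubsection{Peak constraint (\textbf{PP})}
We require $\|\mathbf{X}\|^2\le n\bar P$ for every message and every realization of $\mathbf{H}$. The supremum of $n^{-1}\log M$ over such codes is $R_p^*$.

\subsubsection{Average constraint (\textbf{AP})}
We require $\E[\|\mathbf{X}\|^2\mid S=m]\le n\bar P$ for every $m$. The corresponding supremum is $R_a^*$.

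Logarithms are natural. Bold letters other than $\mathbf{C}$ are vectors of length $n$, and $\mathbf{Hx}$ is the componentwise product. We write $\Var$ for variance, $z^*$ for the conjugate of $z$, $\mathrm{j}=\sqrt{-1}$, and $\Phi$ for the standard normal distribution function. The relation $A_n=O_P(a_n)$ means that $A_n/a_n$ is bounded in probability. We often use the following consequence of Chebyshev's inequality: a sum over $k$ slots of centred terms of bounded variance, independent across blocks, is $O_P(\sqrt k)$.

\section{Peak Power Constrained Transmitter}
\label{Sec:PP}

Define
\begin{equation}
\label{Eq:Vstar}
V_*=\bar V+n_c\Var[C_1-L_1].
\end{equation}

\begin{thm}
\label{Th:Main}
For the channel of Section~\ref{Sec:Model} under the \textbf{PP} constraint, and for every $\epsilon\in(0,1)$,
\[
R_p^*=\mathbf{C}+\sqrt{\frac{V_*}{n}}\,\Phi^{-1}(\epsilon)+o\!\left(\frac1{\sqrt n}\right).
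\]
The same expansion holds with non-causal CSIT.
\end{thm}

The proof is in Appendix~\ref{App:Main}. To compare with \cite{DSS}, let $0<\epsilon<1/2$, $0<\alpha<1$ and
\[
\VBF=\bar V+n_c\Var[C_1]+\Var[L_1],\qquad
c_\epsilon=\sqrt{2(n_c+1)\log\frac1{\alpha\epsilon}} .
\]
In nats, \cite[Theorem 1]{DSS} asserts that for large $n$,
\begin{align}
R_p^*&\ge \mathbf{C}-\frac{c_\epsilon}{\sqrt n}+\sqrt{\frac{\VBF}{n}}\,\Phi^{-1}\!\left(\frac{(1-\alpha)\epsilon}{2}\right)+O\!\left(\frac{\log n}{n}\right),\label{Eq:LB}\\
R_p^*&\le \mathbf{C}+\sqrt{\frac{\VBF}{n}}\,\Phi^{-1}(\epsilon)+o\!\left(\frac1{\sqrt n}\right).\label{Eq:UB}
\end{align}

\begin{cor}
\label{Cor:PP}
For the channel of Section~\ref{Sec:Model} and $0<\epsilon<1/2$, the bound \eqref{Eq:LB} holds for every $\alpha\in(0,1)$. The bound \eqref{Eq:UB} holds if and only if $|H_1|$ is almost surely constant.
\end{cor}

The proof is in Appendix~\ref{App:Cor}.

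\subsection{Discussion of results}

Formula \eqref{Eq:Vstar} has a simple interpretation. A slot yields $C_t$ nats but uses energy $P_t$ from a fixed budget. In other slots that energy would have been worth $P_t/\lambda=L_t$ nats. The net value of the slot is thus $C_t-L_t$, and only the fluctuation of this net value enters the dispersion.

This also locates the error in the derivation of \eqref{Eq:UB}. In the proof of \cite[Lemma 5]{DSS}, the sum $\sum_tC_t$ and a centred version of $-\sum_tL_t|Z_t|^2$ are approximated by \emph{independent} Gaussian walks, and their variances are added. The two sums depend on the same gains and are negatively correlated. Omitting the covariance overstates the variance, which for $\epsilon<1/2$ understates the rate.

Our conclusions do not come from a choice of units. In \cite{DSS} logarithms are binary, but $\bar V$ and $\Var[L_1]$ carry no conversion factor. With $\kappa=\log_2e$, a literal reading replaces $\VBF$ by $V'=\bar V+\kappa^2n_c\Var[C_1]+\Var[L_1]$ and leaves $c_\epsilon$ unchanged. The true dispersion in these units is $\kappa^2V_*$. From \eqref{Eq:Gap} below and $2<\kappa^2<3$,
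\[
\kappa^2V_*<V'+2-2n_c\Var[L_1].
\]
So the literal upper bound fails whenever $n_c\Var[L_1]\ge1$. The literal lower bound still follows from Theorem~\ref{Th:Main}, because $\kappa\sqrt{V_*}\le\sqrt{V'}+\sqrt2$ and $c_\epsilon>2\sqrt{\log(1/\epsilon)}\ge\sqrt2\,|\Phi^{-1}(\epsilon)|$.

\section{Average Power Constrained Transmitter}
\label{Sec:AP}

Every \textbf{PP} code is an \textbf{AP} code. Given a code, let $\mathcal{P}(h)=n^{-1}\sum_t\E[|X_t|^2\mid H_t=h]$ be the mean power that it spends in state $h$.

\begin{cor}
\label{Cor:AP}
For the channel of Section~\ref{Sec:Model}, suppose that $0<\epsilon<1/2$ and that $|H_1|$ is not almost surely constant. Then there is $c>0$ such that, for large $n$,
\[
R_a^*\ge\mathbf{C}+\sqrt{\frac{\VBF}{n}}\,\Phi^{-1}(\epsilon)+\frac{c}{\sqrt n}.
\]
This rate is achieved by codes with $\mathcal{P}\le4\lambda$.
\end{cor}

The proof is in Appendix~\ref{App:Cor}.

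\subsection{Discussion of results}

The lower bound of \cite[Theorem 2]{DSS} has $O(n^{-1}\log n)$ in place of $c/\sqrt n$, so Corollary~\ref{Cor:AP} implies it. In the excluded case the receiver can undo the phase of the gain, and that lower bound is the known expansion for the unfaded Gaussian channel \cite[Theorem 54]{PPV}.

The matching upper bound in \cite[Theorem 2]{DSS} is stated for power allocations with a finite moment of order $2+\delta$. Corollary~\ref{Cor:AP} shows that a moment condition on $\mathcal{P}$, as defined above, does not suffice for that bound. We make no claim about narrower classes of codes, such as a fixed codebook followed by a memoryless power controller.

\section{Numerical Example}
\label{Sec:Num}

Let $H_1$ be $0$ or $1$ with equal probability, and let $\bar P=1/2$. Then $\lambda=2$, and an active slot has $C_t=\log2$, $L_t=1/2$ and $V_t=3/4$. Hence
\[
V_*=\frac38+\frac{n_c}{4}\Big(\log2-\frac12\Big)^2,\qquad
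\VBF=\frac38+\frac{n_c}{4}(\log2)^2+\frac1{16}.
\]
For $n_c=10$ these are about $0.468$ and $1.639$. At $\epsilon=0.05$ the true coefficient of $1/\sqrt n$ is about $-1.13$, whereas \eqref{Eq:UB} would limit it to about $-2.11$.

The constant $\log2-1/2$ admits an informal check. If a fraction $\rho$ of the slots is active, spreading the budget evenly over them gives the rate $\rho\log(1+\bar P/\rho)$. The derivative of this rate at $\rho=1/2$ is $\log2-1/2$.

\section{Conclusion}
\label{Sec:Concl}

For i.i.d.\ block fading with finite second moment, perfect CSI and a peak codeword power constraint, the dispersion is $\bar V+n_c\Var[C_1-L_1]$. Water filling with one late correction attains it causally. This proves the lower bound of \cite[Theorem 1]{DSS} and corrects its upper bound. We have not tried to identify the third order term.

\appendices

\section{Proof of Theorem~\ref{Th:Main}}
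\label{App:Main}

Both bounds come from one expansion of the information density. If $P_t>0$, then $1+G_t^2=\lambda|H_t|^2$. If $P_t=0$, then $L_t=0$ and $|H_t|^2\le1/\lambda$. Therefore
\begin{equation}
\label{Eq:WF}
L_t=\frac{P_t}{\lambda},\qquad (1-L_t)|H_t|^2\le\frac1\lambda\quad\text{with equality if }P_t>0 .
\end{equation}
In particular, $\bar P/\lambda=\E[L_1]\le1$.

Given $\mathbf{H}$, let $w(\mathbf{y}|\mathbf{x})$ be the channel density, and let $q(\mathbf{y})$ be the density of $\prod_t\mathcal{CN}(0,1+G_t^2)$. Put
\[
\imath(\mathbf{x},\mathbf{y})=\log\frac{w(\mathbf{y}|\mathbf{x})}{q(\mathbf{y})}
=\sum_t\Big[C_t+(1-L_t)|y_t|^2-|y_t-H_tx_t|^2\Big].
\]
Define a fading term and a noise term by
\[
\mu=\sum_t(C_t-L_t)+\frac{n\bar P}{\lambda},\qquad
N(\mathbf{x})=\sum_t\Big[L_t(1-|Z_t|^2)+2(1-L_t)\re(H_tx_tZ_t^*)\Big].
\]
Expanding $|H_tx_t+Z_t|^2$ and using \eqref{Eq:WF} gives
\begin{equation}
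\label{Eq:Key}
\imath(\mathbf{x},\mathbf{Hx}+\mathbf{Z})\le\mu+N(\mathbf{x})-\frac{n\bar P-\|\mathbf{x}\|^2}{\lambda},
\end{equation}
with equality if $x_t=0$ whenever $P_t=0$.

The variable $\mu$ is a sum of $B$ i.i.d.\ block terms, with $\E[\mu]=n\mathbf{C}$ and $\Var[\mu]=n(V_*-\bar V)$. Given $\mathbf{H}$, the variable $N(\mathbf{x})$ has mean zero and variance
\begin{equation}
\label{Eq:v}
v(\mathbf{x})=\sum_t\Big[L_t^2+2(1-L_t)^2|H_tx_t|^2\Big].
\end{equation}
In both parts below, $r$ is a fixed real number and $\gamma=n\mathbf{C}+r\sqrt n$.

\subsection{Lower bound with causal CSIT}
\label{App:LB}

Let $r<\sqrt{V_*}\,\Phi^{-1}(\epsilon)$ and $M=\lfloor e^\gamma/n\rfloor$. In view of \eqref{Eq:Key}, we aim to leave only $o(\sqrt n)$ of the budget unused.

\subsubsection{Codebook}
Draw all symbols $U_t(m)$, for $t\le n$ and $m\le M$, independently from $\mathcal{CN}(0,1)$. We omit $m$ when only one message is involved.

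\subsubsection{Power control}
Let $\mathcal{K}$ consist of the last $k=\lceil n^{2/3}\rceil$ slots. Let $\theta$ be the point of $[1/2,2]$ nearest to
\[
\theta_0=\frac{n\bar P-n^{2/5}-\sum_{t\notin\mathcal{K}}P_t|U_t|^2}{k\bar P}.
\]
Put $U_t'=U_t$ for $t\notin\mathcal{K}$ and $U_t'=\sqrt\theta\,U_t$ for $t\in\mathcal{K}$. Let $X_t'=\sqrt{P_t}\,U_t'$. The transmitter sends $X_t=X_t'$ if $\sum_{s\le t}|X_s'|^2\le n\bar P$, and $X_t=0$ otherwise. This encoder is causal, and it meets \textbf{PP} for every codebook, message and fading realization.

\subsubsection{Decoding}
Condition on $\mathbf{H}$. The factor $\theta$ is then a function of the coordinates of $\mathbf{U}'$ outside $\mathcal{K}$. Given those coordinates, the remaining ones are i.i.d.\ $\mathcal{CN}(0,\theta)$. So the density of $\mathbf{U}'$ relative to the law of $\mathbf{U}$, evaluated at $\mathbf{U}'$, is $e^\Delta$, where
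\[
\Delta=(\theta-1)\sum_{t\in\mathcal{K}}|U_t|^2-k\log\theta .
\]
Let $X_t^\circ=\sqrt{P_t}\,U_t$. The input $\mathbf{X}^\circ$ produces the output density $q$. Hence, for every $\mathbf{y}$,
\begin{equation}
\label{Eq:One}
\E\big[e^{\imath(\mathbf{X}',\mathbf{y})-\Delta}\,\big|\,\mathbf{H}\big]
=\E\big[e^{\imath(\mathbf{X}^\circ,\mathbf{y})}\,\big|\,\mathbf{H}\big]=1 .
\end{equation}

The receiver knows $\mathbf{H}$ and the codebook, so it can compute the score
\[
J(m)=\imath(\mathbf{X}'(m),\mathbf{Y})-\Delta(m)
\]
of each message. It outputs a message of largest score. If $m$ was not sent, then $\mathbf{U}(m)$ is independent of $(\mathbf{H},\mathbf{Y})$. In that case \eqref{Eq:One} and Markov's inequality give $\Prob[J(m)>\gamma]\le e^{-\gamma}$. Averaged over codebooks, therefore,
\begin{equation}
\label{Eq:Err}
\Prob[\hat S\ne S]\le\Prob[J(S)\le\gamma]+\frac1n .
\end{equation}

\subsubsection{Analysis of the transmitted codeword}
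We have $\sum_{t\notin\mathcal{K}}P_t|U_t|^2=(n-k)\bar P+O_P(\sqrt n)$, and so $\theta_0=1+O_P(n^{-1/6})$. Thus $\theta=\theta_0$ with probability tending to one. On that event,
\[
\|\mathbf{X}'\|^2=n\bar P-n^{2/5}+\theta\sum_{t\in\mathcal{K}}\big(P_t|U_t|^2-\bar P\big)
=n\bar P-n^{2/5}+O_P(n^{1/3}).
\]
Since $2/5>1/3$, it follows that $\Prob[\mathbf{X}=\mathbf{X}']\to1$. The correction has little other effect:
\begin{align*}
\Delta&=(\theta-1)\sum_{t\in\mathcal{K}}\big(|U_t|^2-1\big)+k(\theta-1-\log\theta)=O_P(n^{1/3}),\\
N(\mathbf{X}')-N(\mathbf{X}^\circ)&=(\sqrt\theta-1)\sum_{t\in\mathcal{K}}2(1-L_t)\re(H_tX_t^\circ Z_t^*)=O_P(n^{1/6}).
\end{align*}
The first line uses $0\le\theta-1-\log\theta\le2(\theta-1)^2$ on $[1/2,2]$. In the second line, each summand is centred and has variance $2(1-L_t)^2G_t^2=2L_t(1-L_t)\le1$ given $\mathbf{H}$.

Equality holds in \eqref{Eq:Key} for $\mathbf{X}'$, so these estimates give
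\[
J(S)=\mu+N(\mathbf{X}^\circ)+O_P(n^{2/5}).
\]
Given $\mathbf{H}$, the variable $N(\mathbf{X}^\circ)$ has mean zero and variance $\sum_t[L_t^2+2L_t(1-L_t)]=\sum_tV_t$. Thus $\mu+N(\mathbf{X}^\circ)$ has mean $n\mathbf{C}$ and variance $nV_*$. It is a sum of $B$ i.i.d.\ block terms whose law does not depend on $n$. By the central limit theorem,
\[
\Prob[J(S)\le\gamma]\to\Phi\big(r/\sqrt{V_*}\big)<\epsilon .
\]
By \eqref{Eq:Err}, for large $n$ some codebook has error probability at most $\epsilon$. Its rate is $\mathbf{C}+r/\sqrt n+O(n^{-1}\log n)$. Letting $r\uparrow\sqrt{V_*}\,\Phi^{-1}(\epsilon)$ proves the lower bound. \qed

\subsection{Upper bound with non-causal CSIT}

Let $r>\sqrt{V_*}\,\Phi^{-1}(\epsilon)$. For each $n$, take any \textbf{PP} code with error probability at most $\epsilon$, where $\mathbf{X}$ may be any function of $(S,\mathbf{H})$. Write $N=N(\mathbf{X})$ and $v=v(\mathbf{X})$. By \eqref{Eq:WF}--\eqref{Eq:v},
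\begin{equation}
\label{Eq:Basic}
\imath(\mathbf{X},\mathbf{Y})\le\mu+N,\qquad v\le n+\frac{2\|\mathbf{X}\|^2}{\lambda}\le3n .
\end{equation}
The difficulty is that the encoder influences the variance $v$. However, $v$ can be estimated from the output, so the auxiliary measure can penalize an atypical value.

\subsubsection{Choice of auxiliary measure}
Let $\eta=n^{-1/3}$, with $n\ge8$, and define
\[
T(\mathbf{y})=\sum_t(1-L_t)\big[(1-L_t)|y_t|^2-1\big],\qquad
\tilde q(\mathbf{y})=q(\mathbf{y})\,e^{\eta|T(\mathbf{y})|}.
\]
Under $q$, the variables $(1-L_t)|y_t|^2$ are i.i.d.\ exponential with mean one. Such a variable $W$ satisfies $\E[e^{s(W-1)}]=e^{-s}/(1-s)\le e^{s^2}$ for real $|s|\le1/2$. Since $e^{\eta|T|}\le e^{\eta T}+e^{-\eta T}$, for every $\mathbf{H}$ we have
\[
\int\tilde q(\mathbf{y})\,d\mathbf{y}\le2e^{n\eta^2}=2e^{n^{1/3}} .
\]

\subsubsection{The converse inequality}
Let $\mathcal{A}=\{\imath(\mathbf{X},\mathbf{Y})-\eta|T(\mathbf{Y})|>\gamma\}$. Outside $\mathcal{A}$ we have $w(\mathbf{Y}|\mathbf{X})\le e^\gamma\tilde q(\mathbf{Y})$. Given $\mathbf{H}$, the decoding regions $D_1,\dots,D_M$ are disjoint. Hence
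\begin{equation}
\label{Eq:Conv}
1-\epsilon\le\Prob[\hat S=S]\le\Prob[\mathcal{A}]+\frac{e^\gamma}{M}\,\E\Big[\sum_m\int_{D_m}\tilde q(\mathbf{y})\,d\mathbf{y}\Big]
\le\Prob[\mathcal{A}]+\frac{2e^{\gamma+n^{1/3}}}{M}.
\end{equation}

\subsubsection{The variance is typical on $\mathcal{A}$}
Given $(\mathbf{H},\mathbf{X})$, the variables $|Y_t|^2$ are independent, with means $1+|H_tX_t|^2$ and variances $1+2|H_tX_t|^2$. Using \eqref{Eq:v} for the mean and \eqref{Eq:WF} for the variance, we get
\[
2\,\E[T(\mathbf{Y})\mid\mathbf{H},\mathbf{X}]=v-\sum_tV_t,\qquad
\Var[T(\mathbf{Y})\mid\mathbf{H},\mathbf{X}]\le3n .
\]
Chebyshev's inequality now gives $v-n\bar V=2T(\mathbf{Y})+O_P(\sqrt n)$, and also $\mu+N-\gamma=O_P(\sqrt n)$. On $\mathcal{A}$, \eqref{Eq:Basic} implies
\[
|T(\mathbf{Y})|<n^{1/3}(\mu+N-\gamma)=O_P(n^{5/6}).
\]
Let $\mathcal{F}=\{|v-n\bar V|\le n^{7/8}\}$. Since $7/8>5/6$, we conclude that $\Prob[\mathcal{A}\setminus\mathcal{F}]\to0$.

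\subsubsection{The final bound}
The event $\mathcal{F}$ is determined by $(\mathbf{H},\mathbf{X})$. Put $N'=N$ on $\mathcal{F}$. Outside $\mathcal{F}$, let $N'$ equal an $\mathcal{N}(0,n\bar V)$ variable drawn independently of everything else. Then
\begin{equation}
\label{Eq:A}
\Prob[\mathcal{A}]\le\Prob[\mu+N'>\gamma]+o(1).
\end{equation}
Fix $\omega\in\mathbb{R}$. Apply Lemma~\ref{Lem:Gauss} below in each slot, with $s=\mathrm{j}\omega/\sqrt n$, $L=L_t$ and $\beta=(1-L_t)H_tX_t$. As $v\le3n$, this yields
\[
\E\big[e^{\mathrm{j}\omega N/\sqrt n}\,\big|\,\mathbf{H},\mathbf{X}\big]=\exp\Big(-\frac{\omega^2v}{2n}+O(n^{-1/2})\Big),
\]
where the implied constant depends only on $\omega$. By the definitions of $\mathcal{F}$ and $N'$,
\[
\E\big[e^{\mathrm{j}\omega N'/\sqrt n}\,\big|\,\mathbf{H},\mathbf{X}\big]\to e^{-\omega^2\bar V/2}
\quad\text{uniformly in }(\mathbf{H},\mathbf{X}).
\]
The variable $\mu$ is a function of $\mathbf{H}$ and obeys the central limit theorem. Therefore
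\[
\E\big[e^{\mathrm{j}\omega(\mu+N'-n\mathbf{C})/\sqrt n}\big]\to e^{-\omega^2(V_*-\bar V)/2}\,e^{-\omega^2\bar V/2}=e^{-\omega^2V_*/2}.
\]
By L\'evy's continuity theorem, $\Prob[\mu+N'>\gamma]\to1-\Phi(r/\sqrt{V_*})$. Combining this with \eqref{Eq:Conv} and \eqref{Eq:A} gives
\[
\frac{2e^{\gamma+n^{1/3}}}{M}\ge\Phi\big(r/\sqrt{V_*}\big)-\epsilon-o(1).
\]
The right side has a positive limit, so $\log M\le n\mathbf{C}+r\sqrt n+n^{1/3}+O(1)$. The sequence of codes was arbitrary. Letting $r\downarrow\sqrt{V_*}\,\Phi^{-1}(\epsilon)$ proves the upper bound. \qed

\begin{lem}
\label{Lem:Gauss}
Let $Z\sim\mathcal{CN}(0,1)$, $L\in[0,1]$ and $\beta,s\in\mathbb{C}$ with $|s|\le1/2$. Then, with an absolute implied constant,
\[
\E\Big[e^{s[L(1-|Z|^2)+2\re(\beta Z^*)]}\Big]
=\exp\Big[\Big(\frac{s^2}{2}+O(|s|^3)\Big)\big(L^2+2|\beta|^2\big)\Big].
\]
\end{lem}

\begin{proof}
For $\re a>0$ we have $\int_{\mathbb{R}}e^{-au^2+2bu}\,du=\sqrt{\pi/a}\;e^{b^2/a}$. Apply this to the real and imaginary parts of $Z$, with $a=1+sL$. The expectation equals
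\[
\exp\Big[sL-\log(1+sL)+\frac{s^2|\beta|^2}{1+sL}\Big].
\]
Now use $sL-\log(1+sL)=s^2L^2/2+O(|s|^3L^2)$ and $(1+sL)^{-1}=1+O(|s|)$.
\end{proof}

\section{Proofs of Corollaries~\ref{Cor:PP} and~\ref{Cor:AP}}
\label{App:Cor}

\subsection{Peak constraint}

We have $C_1-L_1=f(L_1)$, where $f(u)=-\log(1-u)-u$ is increasing on $[0,1)$. If $L'$ is an independent copy of $L_1$, then
\[
2\operatorname{Cov}(f(L_1),L_1)=\E\big[(f(L_1)-f(L'))(L_1-L')\big]\ge0 .
\]
It follows that
\begin{equation}
\label{Eq:Gap}
\Var[C_1]\ge\Var[C_1-L_1]+\Var[L_1],\qquad\text{and so}\qquad \VBF-V_*\ge(n_c+1)\Var[L_1].
\end{equation}
Since $\Phi^{-1}(\epsilon)<0$,
\[
\sqrt{V_*}\,\Phi^{-1}(\epsilon)\ \ge\ \sqrt{\VBF}\,\Phi^{-1}(\epsilon)\ >\ -c_\epsilon+\sqrt{\VBF}\,\Phi^{-1}\!\Big(\frac{(1-\alpha)\epsilon}{2}\Big).
\]
The strict inequality absorbs the remainder terms, so Theorem~\ref{Th:Main} gives \eqref{Eq:LB}.

By Theorem~\ref{Th:Main} and \eqref{Eq:Gap}, the bound \eqref{Eq:UB} holds exactly when $V_*=\VBF$. If $|H_1|$ is constant, both sides equal $\bar V$. Conversely, $V_*=\VBF$ forces $\Var[L_1]=0$. By \eqref{Eq:WF} we then have $P_1=\bar P>0$ almost surely, and hence $|H_1|^{-2}=\lambda-\bar P$ almost surely. \qed

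\subsection{Average constraint}

Here $V_*<\VBF$, as just shown. Use the codes of Appendix~\ref{App:LB} with
\[
\sqrt{\VBF}\,\Phi^{-1}(\epsilon)<r<\sqrt{V_*}\,\Phi^{-1}(\epsilon).
\]
They meet \textbf{AP}, and they reach the stated rate for any positive $c<r-\sqrt{\VBF}\,\Phi^{-1}(\epsilon)$.

By Chebyshev's inequality, the event $\sum_m\|\mathbf{U}(m)\|^2\le2Mn$ has probability tending to one. Conditioned on it, the error probability averaged over codebooks is still below $\epsilon$ for large $n$. So the codebook can be chosen inside this event. Since $|X_t|^2\le2\lambda|U_t(S)|^2$, the resulting code has $\mathcal{P}\le4\lambda$. \qed

\end{document}
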